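# Adaptive Minimum Cost Seed Selection under the Linear Threshold Model Is PSPACE-Hard to Approximate within Polynomial Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive minimum cost seed selection (AMCSS) asks for the cheapest way to influence η users of an n-user network when each cascade is observed before the next seed is chosen. Greedy policies have logarithmic guarantees under the independent cascade model, and the same policies are applied under the linear threshold (LT) model. We show that, unless PSPACE = BPP, no polynomial-time policy has such a guarantee under LT.

When the weights entering each user sum to at most 1, AMCSS is PSPACE-hard under randomized reductions to approximate within $n^{1/2-\epsilon}$. This holds even on acyclic networks with inverse in-degree weights and degree-based costs. With unit costs, it remains hard within $n^{1/20}$. When the weights may sum to $1+\delta$, for any fixed $\delta>0$, it is hard within $n^{1-\epsilon}$. The last exponent is optimal, since repeatedly seeding the cheapest inactive user is an n-approximation.

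## 1 INTRODUCTION

An advertiser who must reach η users can recruit paid *seeds* gradually, watch whom they influence, and stop once the target is met. AMCSS asks for the policy that does so at minimum expected cost. Tang et al. [18] gave a scalable algorithm, ASTI, for unit costs. The MERIT framework [14] treats heterogeneous costs and runs on GPUs.

Both algorithms are evaluated under the independent cascade (IC) and linear threshold (LT) models. Their analyses rest on adaptive submodularity [9], which holds under IC and is known to fail under LT [4, 8]. That failure invalidates a proof technique. It leaves open whether greedy, or some other efficient policy, still approximates the optimum under LT.

In this paper, we rule out all efficient policies, assuming PSPACE ≠ BPP. The obstacle is the information carried by a cascade that stops. Under LT, a user who resists one neighbor becomes more likely to follow another. A seed with almost no direct effect on a target can therefore reveal which seed to buy next. We use this effect to build logic gates, and use the gates to verify an interactive proof.

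A cost-minimizing policy has no fixed budget. To obtain a gap close to n, we must defeat policies that spend far more than the optimum, in a network barely larger than their spending. We do so by letting many verifiers share their inputs through sparse random wiring.

Our contributions are as follows. All hardness results use randomized reductions and acyclic networks.

- For weights summing to at most 1, we prove PSPACE-hardness within $n^{1/2-\epsilon}$, using the weight and cost rules from the experiments of [14].
- For weights summing to at most $1+\delta$, we prove PSPACE-hardness within $n^{1-\epsilon}$. This determines the optimal exponent.
- For unit costs and weights summing to at most 1, the LT setting of [18], we prove PSPACE-hardness within $n^{1/20}$.

We do not determine the optimal exponent in the first and third settings.

## 2 PRELIMINARIES

A network is a directed graph $G=(V,E)$ with n nodes, edge weights $p(u,v)\in[0,1]$, and costs $c(u)>0$. The *in-weight* of v is $\sum_u p(u,v)$. A network is *normalized* if every in-weight is at most 1. This restriction is standard [11, 18], although the definition in [14] does not state it.

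### 2.1 The Influence Diffusion Model

Each node v draws an independent uniform threshold in $(0,1]$. It becomes active when it is seeded, or when the total weight of its active in-neighbors reaches the threshold. A policy seeds one node per step and sees the completed cascade. Selecting seeds in batches is a special case.

A node of in-weight at most 1 can instead draw a *parent* [11]. It picks u with probability $p(u,v)$, or no parent with the remaining probability, and it becomes active when its parent does. If the active in-weight of an inactive node rises from x to x′, both rules activate it with probability $(x'-x)/(1-x)$. They therefore give the same process of active sets.

We use the parent rule wherever it applies. The *lineage* of a node consists of the node, its parent, its parent's parent, and so on. Our lower bounds also let the policy see which edges leaving active nodes are parent edges. The policies we construct look only at the active set.

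**Lemma 2.1.** *In a normalized network, condition on a history with active set A. The parents of the inactive nodes are independent. Each has its original distribution conditioned on not lying in A.*

### 2.2 Problem Definition

**Definition 2.2 (AMCSS).** Given a network and a target $\eta\le n$, find a policy of minimum expected cost among those that activate at least η nodes in every realization. Denote the minimum by OPT.

We call AMCSS *PSPACE-hard within ρ* if a randomized polynomial-time reduction maps a quantified Boolean formula Ψ to an instance and a number k such that, with probability $1-o(1)$:

- if Ψ is true, then $\mathrm{OPT}\le k$;
- if Ψ is false, then every feasible policy pays more than $10\rho k$ with probability at least 9/10.

Unless PSPACE = BPP, no randomized polynomial-time algorithm can then estimate OPT within a factor ρ. Nor can one implement a policy of expected cost at most $\rho\cdot\mathrm{OPT}$: by Markov's inequality, a single simulated run would decide Ψ.

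### 2.3 Existing Solutions

ASTI has ratio $O(\ln^2\eta)$ for unit costs. It is analyzed under IC, with a remark that the algorithms extend to LT [18]. Under IC, the greedy ratio was later improved to $O(\ln\eta)$ for arbitrary costs [1].

MERIT states a logarithmic bound against an optimal policy constrained to match its spending in each round [14]. Our results concern the unrestricted optimum of Definition 2.2. They do not address that constrained benchmark or MERIT's running time.

### 2.4 Interactive Proofs

We use the proof of IP = PSPACE [16, 17] in the following form.

**Fact 2.3.** *There is a constant $c_0$ with the following property. Given Ψ, an integer $s\ge|\Psi|^{c_0}$, and a prime $s<q\le2^{|\Psi|}$, one can compute in time $\mathrm{poly}(s,q)$:*

- *a length $T\le s$ and a set $J\subseteq\{2,\dots,T\}$ of verifier positions;*
- *sets $C_{j,t}\subseteq\mathbb F_q$ for $1\le j\le s$ and $1\le t\le T$.*

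*A transcript $\sigma\in\mathbb F_q^T$ satisfies clause j if $\sigma_t\in C_{j,t}$ for some t. It is accepted if it satisfies all s clauses.*

*(a) If Ψ is true, a prover can choose each $\sigma_t$ with $t\notin J$ from the preceding symbols so that every resulting transcript is accepted.*

*(b) If Ψ is false, there is a family of doomed prefixes that contains the empty prefix and no accepted transcript. A doomed prefix stays doomed after any prover symbol, and after all but at most s values of a verifier symbol.*

In the protocol, a prefix is doomed if a check has failed or the current claim is false. Part (b) is the usual soundness argument by polynomial degrees, called round-by-round soundness in [2]. The clauses come from the Cook–Levin transformation of the verifier's final computation, whose wire values the prover appends to the transcript.

Throughout, s is a power of two, sufficiently large, and polynomial in $|\Psi|$. All networks have size polynomial in s. We write ν for any quantity bounded by $2^{-\Omega(s)}$, so a polynomial multiple of ν is again ν.

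## 3 THE REDUCTION FRAMEWORK

Our results are the following three theorems. Proofs are collected in Section 6.

**Theorem 3.1.** *For every fixed $\epsilon>0$, AMCSS under LT is PSPACE-hard within $n^{1/2-\epsilon}$ on acyclic normalized networks. This holds even if $p(u,v)=1/|N_{\rm in}(v)|$ and $c(u)$ is proportional to $1+|N_{\rm out}(u)|$.*

**Theorem 3.2.** *For all fixed $\epsilon,\delta>0$, AMCSS under LT is PSPACE-hard within $n^{1-\epsilon}$ on acyclic networks with in-weights at most $1+\delta$. Conversely, repeatedly seeding the cheapest inactive node is an η-approximation on every network.*

**Theorem 3.3.** *With unit costs, AMCSS under LT is PSPACE-hard within $n^{1/20}$ on acyclic normalized networks.*

The reduction has three modules.

- `Gate` converts feedback into AND and OR operations.
- `Verify` builds a network whose output is cheap to activate exactly when Ψ is true.
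- `Amplify` raises the cost gap to the required power of the network size.

All three work with *guarded networks*. A guarded network is acyclic and has a designated *output* and a set of source nodes called *leaves*. A policy on it may seed only leaves. We enforce this restriction at the end, through costs or through the construction of Section 3.4.

A guarded network is *a-easy* if some procedure activates its output by activating at most a leaves. The procedure sees only active nodes. It must succeed on a fixed set of realizations of probability $1-\nu$, from any starting state, and even if other leaves become active meanwhile.

We often use a simple *locality* principle. Suppose that a guarded network F lies inside a larger network, and every edge entering F ends at a leaf. A policy that seeds no non-leaf of F then induces a randomized policy on F. The induced policy simulates everything outside F and seeds the leaves of F one at a time as they become active.

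### 3.1 Gates

Let $N\ge2$ be a power of two. A *chain* has a *key* $z_0$, nodes $z_1,\dots,z_{sN}$, and *side nodes* $y_1,\dots,y_{sN}$. The parent of $z_i$ is $z_{i-1}$ with probability $1-1/N$, and $y_i$ otherwise. In the latter case $z_i$ *leaks*. The output of the chain is $z_{sN}$.

**Example 3.4.** The key alone activates the output with probability at most $e^{-s}$. However, its cascade stops at the first leak and so identifies a useful side node. Activating that side node reveals the next leak, and about s repetitions reach the output. Without the key, a policy must guess, and each guess enters the chain with probability $1/N$.

A gate has two keys, α and β. It consists of one *outer* chain with key α and sN *inner* chains with key β. The side nodes of the outer chain are the outputs of the inner chains. The gate's output is the output of the outer chain. The side nodes of the inner chains are leaves, arranged in one of two ways.

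- In $\mathrm{AND}_N$, all inner chains share the same sN leaves.
- In $\mathrm{OR}_N$, every inner chain has its own sN leaves.

When in-weights $1+\delta$ are allowed, we also use a gate $\mathrm{OR}^\delta$. Assume without loss of generality that $\delta\le1$ is rational. The gate has layers $Z_0,\dots,Z_r$ of s nodes each, where $r=O(1/\delta)$. Each node of $Z_0$ receives weight 1/2 from each key. Each node of $Z_i$ receives weight $(1+\delta)/s$ from each node of $Z_{i-1}$. The output is one node of $Z_r$.

A gate *errs* if its output is ever active while its Boolean function, evaluated on the active keys, is false. We treat the keys as additional leaves and let S count the other leaves that a policy seeds.

**Lemma 3.5.** *Outside a set of realizations of probability ν, each gate whose Boolean function is true can be activated, from any state, with the number of further leaves shown below. Under every policy, it errs with at most the probability shown.*

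| Gate | Leaves needed | Error probability |
|---|---|---|
| $\mathrm{AND}_N$ | $4s^2$ | $3s\,\mathbb E[S]/N+\nu$ |
| $\mathrm{OR}_N$ | $2s^2N$ | $\mathbb E[S]/N^2$ |
| $\mathrm{OR}^\delta$ | 0 | 0 |

Using $\mathrm{OR}_N$ correctly costs about N seeds, and defeating it costs about $N^2$. This is the source of the exponent 1/2 in Theorem 3.1.

### 3.2 Verification

Fix a large integer constant b, and put $w=s^b$ and $K=w^2/8$. In the normalized case, set $\theta=1$ and use $\mathrm{OR}_w$. Otherwise, set $\theta=0$ and use $\mathrm{OR}^\delta$.

A policy can buy several conflicting proofs at once, so the network must check that a single transcript satisfies every clause. We enforce this with a hash chain [6]. The hash values also serve as the verifier's challenges, as in the Fiat–Shamir transformation [7]. The hash function comes from the diffusion's own randomness, so no cryptographic assumption is needed.

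**Hash function.** Choose a prime $q\in[64K^2s^2,128K^2s^2]$ and a number $\gamma=2^{-i}\in[s/q,2s/q)$. For $1\le t\le T$ and $h,\sigma\in\mathbb F_q$, create a leaf $(t,h,\sigma)$, called a *query*. For each $h'\in\mathbb F_q$, join this leaf by an edge of weight γ to a new *answer* node $(t,h,\sigma,h')$. Seeding a query thus returns a random subset of $\mathbb F_q$.

A *walk* is a sequence $h_0=0,\sigma_1,h_1,\dots,\sigma_t,h_t$ in which every answer node $(i,h_{i-1},\sigma_i,h_i)$ is active, and $\sigma_i=h_{i-1}$ whenever $i\in J$. It is *complete* if $t=T$.

**Circuit.** We test whether there are s complete walks with a common last value such that the j-th walk satisfies clause j.

The circuit has states $(j,t,g,h,f)$. Here j is the current clause, t the position, g the claimed last value, and h the current value. The bit f records whether the clause is already satisfied.

- The states $(1,0,g,0,0)$ are leaves.
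- An answer $(t,h,\sigma,h')$ labels a transition from $(j,t-1,g,h,f)$ to $(j,t,g,h',f\vee[\sigma\in C_{j,t}])$. If $t\in J$, we require $\sigma=h$.
- The state $(j,T,g,g,1)$ is identified with $(j+1,0,g,0,0)$.

Delete unreachable states. Each remaining non-leaf state is the OR, over its incoming transitions, of the AND of the previous state and the label. The output is the OR of the states $(s,T,g,g,1)$. We implement each AND by $\mathrm{AND}_{32sK}$ and each OR by a balanced tree of binary OR gates. Call the resulting network $F_0$.

**Unit.** Let N′ be the least power of two that is at least the size of $F_0$. A *unit* consists of s disjoint copies of $F_0$, whose outputs are joined by a tree of $\mathrm{AND}_{N'}$ gates. Let L be its number of leaves.

**Lemma 3.6.** *A unit has $w^{O(1)}$ nodes, with an absolute constant in the exponent, and $L\ge sK$.*

*(a) If Ψ is true, the unit is a-easy for $a=s^7w^\theta$.*

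*(b) If Ψ is false, every policy that seeds $S\le K$ leaves activates the output with probability at most $6s^3\,\mathbb E[S]/L+\nu$.*

The factor $1/L$ in (b) is essential for the next step. It says that a policy with few seeds does little better than guessing one leaf among all L.

### 3.3 Amplification

Composing units in a tree would multiply the gap at every level, but it would also multiply the size by L. We let units share their inputs, so that the size grows only by a factor K per level.

Fix a constant d. For $0\le j\le d$, put
$$M_j=2LK^{d-j},\qquad \tau_j=(K/s^5)^{d-j}.$$
Level 0 consists of $M_0$ leaves, which we also call its outputs. Each level $j\ge1$ consists of $M_j$ units. Every leaf of such a unit receives an edge of weight 1 from an independent uniformly random output of level $j-1$. The reduction makes these choices, so they are part of the instance.

The resulting guarded network F has only the level-0 leaves as its leaves. Its output is one fixed output of level d.

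**Lemma 3.7.** *The network F has $w^{2d+O(1)}$ nodes, with an absolute constant in the $O(1)$. With probability $1-\nu$ over the wiring, every leaf has out-degree at most $2L/K$ and the following hold.*

*(a) If Ψ is true, F is $a^d$-easy.*

*(b) If Ψ is false, every policy with at most $\tau_0$ seeds activates the output with probability $o(1)$.*

The gap satisfies
$$\tau_0/a^d\ \ge\ w^{(2-\theta-13/b)d}.\tag{1}$$
As b and d grow, this approaches the $(1-\theta/2)$-th power of the size of F.

### 3.4 Unit Costs

With unit costs, we must prevent a policy from usefully seeding internal nodes. We replace each of them by a large population whose members descend from one hidden ancestor, as in the Wright–Fisher model [12].

**Lemma 3.8.** *Let F be a normalized guarded network with $B=\mathrm{poly}(s)$ nodes and in-degrees at most 2, whose output is not a leaf. Let $1\le\tau\le B$. One can construct in polynomial time an acyclic normalized network $\tilde F$ with $O(s^3B^9)$ nodes, and a node set O, such that:*

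*(a) If F is k-easy, then k seeds activate all of O with probability $1-\nu$.*

*(b) Suppose every policy on F with at most τ seeds activates the output with probability $o(1)$. Then every policy with at most τ seeds, placed anywhere in $\tilde F$, activates more than half of O with probability $o(1)$.*

## 4 RELATED WORK

**Minimum Cost Seed Selection.** Goyal et al. [10] give logarithmic bicriteria guarantees for the non-adaptive problem. Chen [3] proves a $2^{\log^{1-\epsilon}n}$ lower bound for fixed thresholds, under a quasi-polynomial complexity assumption. In that model the influence function is not submodular. Liu and Tao [13] prove APX-hardness of non-adaptive LT influence maximization on acyclic networks. We know of no earlier published superlogarithmic hardness for AMCSS with uniformly random thresholds.

**Adaptive Seeding under LT.** The closest works are by Fujii and Sakaue [8] and Chen et al. [4]. The former show that the adaptive submodularity ratio can be arbitrarily small. The latter show that the adaptivity gap is unbounded when seed candidates are prescribed, and our chain exploits the same kind of negative feedback. Neither result limits general efficient policies. Golovin and Krause [9] prove polynomial hardness for general adaptive objectives and priors, which does not cover the LT model.

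**Hardness Techniques.** Condon et al. [5] use interactive proofs to show PSPACE-hardness of approximating stochastic problems. Binding a query-limited prover with a random function follows Micali [15]. Amplifying gaps through sparse random graphs follows Zuckerman [19]. Our contribution is to realize these ideas in LT diffusion, with enough control of lucky activations to reach the stated exponents.

## 5 CONCLUSION

Unless PSPACE = BPP, the logarithmic guarantees for adaptive seeding under IC do not extend to LT, even with unit costs. With in-weights slightly above 1, no efficient policy improves on the exponent of the cheapest-first rule. For normalized networks with arbitrary costs, the optimal exponent lies between 1/2 and 1, and determining it remains open.

## REFERENCES

[1] H. Al-Thani, Y. Cui, and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351.

[2] R. Canetti, Y. Chen, J. Holmgren, A. Lombardi, G. Rothblum, R. Rothblum, and D. Wichs. Fiat–Shamir: from practice to theory. STOC, 2019.

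[3] N. Chen. On the approximability of influence in social networks. SIAM J. Discrete Math., 2009.

[4] W. Chen, B. Peng, G. Schoenebeck, and B. Tao. Adaptive greedy versus non-adaptive greedy for influence maximization. arXiv:1911.08164.

[5] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. SIAM J. Comput., 1997.

[6] I. Damgård. A design principle for hash functions. CRYPTO, 1989.

[7] A. Fiat and A. Shamir. How to prove yourself. CRYPTO, 1986.

[8] K. Fujii and S. Sakaue. Beyond adaptive submodularity: approximation guarantees of greedy policy with adaptive submodularity ratio. arXiv:1904.10748.

[9] D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. arXiv:1003.3967.

[10] A. Goyal, F. Bonchi, L. Lakshmanan, and S. Venkatasubramanian. On minimizing budget and time in influence propagation over social networks. Social Netw. Anal. Mining, 2013.

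[11] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[12] J. F. C. Kingman. On the genealogy of large populations. J. Appl. Probab., 1982.

[13] P. Liu and B. Tao. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585.

[14] Efficient GPU-accelerated reverse sampling for adaptive minimum cost seed selection. Manuscript, with artifacts at github.com/gongyguo/MERIT.

[15] S. Micali. Computationally sound proofs. SIAM J. Comput., 2000.

[16] A. Shamir. IP = PSPACE. J. ACM, 1992.

[17] A. Shen. IP = PSPACE: simplified proof. J. ACM, 1992.

[18] J. Tang, K. Huang, X. Xiao, L. Lakshmanan, X. Tang, A. Sun, and A. Lim. Efficient approximation algorithms for adaptive seed minimization. SIGMOD, 2019.

[19] D. Zuckerman. On unapproximable versions of NP-complete problems. SIAM J. Comput., 1996.

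## 6 MISSING PROOFS

### 6.1 Proof of Lemma 2.1

Fix the policy's coins and consider the feedback that includes parent edges. A history specifies the parent of each node whose parent lies in A. Of every other node, it specifies only that its parent does not lie in A. Every realization satisfying these conditions produces the same history. The conditions concern separate nodes, so conditioning on them preserves independence. ∎

### 6.2 Proof of Lemma 3.5

Call a gate built from chains *regular* if every chain has between 1 and 2s leaks. For $\mathrm{AND}_N$, require also that each shared leaf is the parent of at most 2s nodes. All these counts are binomial with mean s. A gate is therefore regular with probability $1-\nu$.

**Activation.** There are two ways to activate the output of a chain in a regular gate.

1. If the key is active, repeatedly take the first inactive $z_i$. Its predecessor is active, so it leaks. Activate $y_i$. This uses at most 2s side nodes.
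2. Activate all sN side nodes. This works because the chain has a leak.

With both keys, use the first method at both levels, for $4s^2$ leaves. With one key, use the first method on the chains that have this key and the second on the others. This takes $2s^2N$ leaves.

**Entering a chain.** Say that a chain is *entered* if one of its nodes becomes active while its key is inactive. Suppose that the key and all the nodes $z_i$ are inactive, and a step activates some new side nodes. The corresponding $z_i$ have had no active in-neighbor. By Lemma 2.1, each leaks with probability $1/N$, independently of the choices that activated the side nodes. Summing over steps gives
$$\Pr[\text{the chain is entered}]\le \frac{\mathbb E[\text{number of side nodes activated}]}{N}.\tag{2}$$
The same bound holds if both sides are restricted to the steps before a stopping time.

**Errors of $\mathrm{OR}_N$.** Stop just before the first key is seeded. By (2), the expected number of entered inner chains is at most $\mathbb E[S]/N$. Only these chains can have active outputs. A second application of (2) bounds the error probability by $\mathbb E[S]/N^2$.

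**Errors of $\mathrm{AND}_N$.** First consider an error while α is inactive. In a regular gate, an active inner output descends from a seeded shared leaf through a leak. Hence at most $2sS$ inner outputs are active. By (2), this error has probability at most $2s\,\mathbb E[S]/N+\nu$.

Next consider an error while β is inactive. Condition on all parents in the outer chain, which are independent of the inner chains. Except with probability $e^{-s}$, the outer chain has a leak. The output's lineage then enters the inner chain at the last leak, and an error requires this one fixed chain to be entered. By (2), this error has probability at most $\mathbb E[S]/N+\nu$. The two bounds sum to at most the claimed value.

**The gate $\mathrm{OR}^\delta$.** With no active key, no node of the gate is active. With a given key active, let $x_i$ be the active fraction of $Z_i$. Hoeffding's inequality gives $x_0\ge1/3$ with probability $1-\nu$.

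Given $x_{i-1}\ge1/3$, the nodes of $Z_i$ are active independently with probability $\min\{1,(1+\delta)x_{i-1}\}$. So either $x_i=1$, or $x_i\ge(1+\delta/2)x_{i-1}$ with probability $1-\nu$. After $O(1/\delta)$ layers, all nodes are active. Apply this to each key, and use monotonicity when both are active. ∎

### 6.3 Proof of Lemma 3.6

All of $s,K,q$ are bounded by absolute powers of w, which gives the size bound. The unit contains an $\mathrm{AND}_{32sK}$ gate, so $L\ge sK$. Counting the leaves in the copies of $F_0$ and in the joining gates gives
$$L\le sN'+s^2N'\le2s^2N'.\tag{3}$$

**Part (a).** With probability $1-\nu$, all gates can be activated as in Lemma 3.5, and every query has a nonempty answer.

In each copy of $F_0$, build one complete walk. At a prover position, choose $\sigma_t$ by Fact 2.3(a). At a verifier position, take $\sigma_t=h_{t-1}$. Then activate the query $(t,h_{t-1},\sigma_t)$ and choose any returned value as $h_t$.

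The transcript satisfies all clauses. Activate the start state with $g=h_T$, and follow this walk s times through the circuit. There are at most $s^2$ transitions, each requiring one AND gate and $O(\log q)$ OR gates. Thus at most $2s^3$ gates are needed, each using at most $4s^2w^\theta$ leaves. Including all copies and the joining gates, the total is at most $s^7w^\theta$.

**Part (b), one copy.** We first show that a policy with at most K seeds activates the output of $F_0$ with probability at most 1/2.

Different gates have disjoint sets of non-key leaves. By locality and Lemma 3.5, the probability that some gate errs is at most
$$\frac{3sK}{32sK}+\frac K{w^2}+\nu\le\frac14.$$

Each new query returns every value independently with probability γ, whatever the history. Call a query a *clash* if it returns a value that an earlier query returned, or a value that was the h-coordinate of this or an earlier query. The expected number of such values is at most $K(1+\gamma q)\le3Ks$. Hence a clash occurs with probability at most $6K^2s^2/q$.

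As long as there is no clash, two properties hold.

- Each value is returned by at most one query, so a walk is determined by its length and last value.
- The queries along any walk were made in the order of the walk.

Consider a query $(t,h,\sigma)$ made before any clash. Suppose a walk of length $t-1$ ending at h already exists. This walk and σ determine a prefix of length t before the answer is seen. Call the query *lucky* if that prefix is doomed, $t+1\in J$, and some returned value extends it to a prefix that is not doomed. By Fact 2.3(b), some query is lucky with probability at most $Ks\gamma\le2Ks^2/q$.

Now suppose that the output is active, no gate errs, and there is no clash. There are s complete walks with the same last value, the j-th satisfying clause j. These walks coincide, so their common transcript is accepted.

Its first prefix that is not doomed ends at a verifier position $t+1$, where $\sigma_{t+1}=h_t$. The queries along the walk were made in order. Therefore the query $(t,h_{t-1},\sigma_t)$ was lucky. The total success probability is at most $1/4+8K^2s^2/q\le1/2$.

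**Part (b), the unit.** For copy i, let $V_i$ be the best probability of activating its output, given its own history and a total of K seeds for that copy. Initially $V_i\le1/2$.

A seed changes at most one $V_i$, and does not increase it in conditional expectation, since the copies are independent. Hence $\prod_iV_i$ is a supermartingale. All s copies therefore succeed with probability at most $2^{-s}$.

Any other activation of the unit's output requires an error in a joining gate. By Lemma 3.5 and (3), this has probability at most
$$3s\,\mathbb E[S]/N'+\nu\le6s^3\,\mathbb E[S]/L+\nu.\qquad∎$$

### 6.4 Proof of Lemma 3.7

The size bound follows from $M_j\le2Lw^{2d}$ and Lemma 3.6. For part (a), induction on j shows that any output of level j can be activated with $a^j$ seeds. The definition of easiness allows for the extra leaves activated through sharing.

**Properties of the wiring.** Fix $j\ge1$. The number of level-j leaves fed by a given output of level $j-1$ is binomial with mean $L/K\ge s$. With probability $1-\nu$, all these numbers are at most $2L/K$.

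Fix a set X of $\tau_{j-1}$ outputs of level $j-1$. A given unit has at least K leaves wired into X with probability at most
$$(L\tau_{j-1}/M_{j-1})^K\le2^{-K}.$$
Put $r=\lceil\tau_j/2\rceil\le\tau_{j-1}$. The probability that this happens for some X and some r units is at most
$$M_0^{2\tau_{j-1}}\,2^{-Kr}\le\bigl(M_0^2\,2^{-s^5/2}\bigr)^{\tau_{j-1}}=\nu.$$
Fix a wiring for which neither bad event occurs at any level.

**Part (b).** Let $Y_j$ be the final number of active outputs of level j. Then $Y_0\le\tau_0$. We claim that
$$\Pr[Y_{j-1}\le\tau_{j-1}\ \text{and}\ Y_j\ge\tau_j]=O(1/s^2).\tag{4}$$

Call a level-j unit *heavy* if at least K of its leaves become active. When $Y_{j-1}\le\tau_{j-1}$, there are at most $r-1<\tau_j/2$ heavy units.

For the other units, list the outputs of level $j-1$ in order of activation, breaking ties by a fixed order. By locality, each unit faces a randomized policy. Stop that policy after K seeds, or once the first $\tau_{j-1}$ outputs in the list have been processed, whichever comes first.

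By the degree bound, these stopped policies use at most $(2L/K)\tau_{j-1}$ seeds in total. By Lemma 3.6(b), the expected number of them that succeed is at most
$$\frac{6s^3}{L}\cdot\frac{2L}{K}\,\tau_{j-1}+\nu=\frac{12\tau_j}{s^2}+\nu.$$
Markov's inequality shows that fewer than $\tau_j/2$ succeed, except with probability $O(1/s^2)$.

When $Y_{j-1}\le\tau_{j-1}$, these successes include every non-heavy unit with an active output. This proves (4). Summing over the d levels gives $Y_d<\tau_d=1$ with probability $1-o(1)$. ∎

### 6.5 Proofs of Theorems 3.1 and 3.2

Take F from Lemma 3.7, with $\theta=1$ for Theorem 3.1 and $\theta=0$ for Theorem 3.2.

**Inverse in-degree weights.** This step is needed only for Theorem 3.1. Add a source that is not a leaf, and give every answer node an edge of weight $1-\gamma$ from it. Every node x with several in-neighbors now has exactly two, u and y, with weights $1-2^{-i}$ and $2^{-i}$. Every node with a single in-neighbor has weight 1.

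Replace each such x by nodes $x=x_1,\dots,x_i$, and write $x_{i+1}=y$. Give $x_l$ the in-neighbors u and $x_{l+1}$, each with weight 1/2. The lineage of x still goes to y with probability $2^{-i}$. The size grows by a factor $O(\log s)$.

The new nodes reveal nothing until u or y becomes active. At that moment, the original feedback already determines the choice of x. A policy on the original network can therefore simulate their feedback, and Lemma 3.7 still applies.

**Costs and target.** Let $n_0$ be the current number of nodes. Make the following additions.

- Add $n_0$ sinks. Each receives an edge from every non-leaf of F, with equal weights summing to 1.
- Add $3n_0+1$ followers. Each receives an edge of weight 1 from the output.

Set $\eta=3n_0+1$ and $c(u)=1+|N_{\rm out}(u)|$. Every non-leaf of F then costs more than $n_0\ge\tau_0$, and every leaf costs at most L.

If Ψ is true, run the procedure of Lemma 3.7(a), and seed the output directly if it fails. This policy is feasible, and its expected cost is at most $La^d+\nu\le k:=2La^d$.

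If Ψ is false, stop any policy before its spending exceeds $\tau_0$. It has seeded only leaves, sinks, and followers. Sinks and followers have no outgoing edges, so by Lemma 3.7(b) the output is inactive with probability $1-o(1)$. In that case at most $2n_0+\tau_0<\eta$ nodes are active. Every feasible policy therefore pays more than $\tau_0$ with probability $1-o(1)$.

By (1), for an absolute constant C and large s,
$$n\le w^{2d+C},\qquad \frac{\tau_0}{10k}\ge w^{(2-\theta-13/b)d-C}.$$
Choosing the constants b and d large enough makes the second quantity at least $n^{1-\theta/2-\epsilon}$. This proves both hardness statements.

**The upper bound.** Fix all thresholds, and let Q be any seed set that activates at least η nodes. While fewer than η nodes are active, some node of Q is inactive, since otherwise the entire cascade of Q would be active. The cheapest inactive node therefore costs at most $c(Q)$. At most η seeds are chosen, so the total cost is at most $\eta\,c(Q)$. Take Q to be the set seeded by an optimal policy in this realization, and average. ∎

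### 6.6 Proof of Lemma 3.8

**Construction.** Put $\ell=sB^2\tau^2$. Keep the leaves of F, regarding each as its own last layer. Replace every other node v by a *block* with layers $0,\dots,s\ell$, each of ℓ nodes.

- A node in layer $j\ge1$ picks a uniform parent in layer $j-1$.
- A node in layer 0 picks u with probability $p(u,v)$, and then a uniform parent in the last layer of u. With the remaining probability it has no parent.

Let O be the last layer of the output's block. The size is $O(Bs\ell^2)=O(s^3B^9)$.

The *root* of a block is the layer-0 ancestor of the first node in its last layer. Two lineages from the last layer fail to merge within the block with probability at most $(1-1/\ell)^{s\ell}\le e^{-s}$. So with probability $1-\nu$, every last layer descends entirely from its root. Call this event *coalescence*.

Let $\mathrm{par}(v)$ be the node of F picked by the root of v, or none. These choices form a realization of F. They are independent of all remaining randomness, including the position of each root's parent within its layer. Call v *open* if its lineage under par ends in a seeded leaf, and *closed* otherwise.

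**Part (a).** Suppose that coalescence holds and only leaves are seeded. A last layer is then fully active if its node is open, and fully inactive otherwise. We can thus run the procedure for F unchanged.

**Part (b), closed blocks stay mostly inactive.** We show that, with probability $1-o(1)$, no closed block ever has more than half of its last layer active.

The *type* of a node in a block is the node of F picked by its layer-0 ancestor, or none. Each block has at most three types. The *core* of block v consists of its nodes of type $\mathrm{par}(v)$. Let m be the smallest size of any layer of any core.

Within a block, the number of nodes of a fixed type is a martingale in the layer index. Stop at the first layer where this number is at most x. Optional stopping and symmetry show that such a layer exists and the type equals $\mathrm{par}(v)$ with probability at most $x/\ell$. Hence $\Pr[m\le x]\le3Bx/\ell$, and summation by parts gives
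$$\mathbb E[1/m]\le3B(1+\ln\ell)/\ell.\tag{5}$$

Condition on all types, and assume that every last layer lies in its core. This assumption depends only on the types, and coalescence implies it. Parents remain independent under this conditioning. A core node picks uniformly from the previous core layer or, in layer 0, from the last layer of $\mathrm{par}(v)$, if there is one. Lemma 2.1 thus applies.

Lineages from closed cores stay in closed cores until they end at an unseeded leaf or at a node without a parent. Consequently, the cores that remain closed are affected only by seeds placed in closed cores.

For such a seed and a given closed block, let $R_j$ be the fraction of the previously inactive nodes of core layer j that the step activates. Call the step a *surge* if some $R_j$ exceeds $1/(2\tau)$. Before the first surge, every layer of every closed core is at least half inactive, since there are at most τ steps.

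Consider a step before the first surge. The lineage of an inactive core node visits the seed's layer at most once. If it enters that layer, it does so at a uniformly random inactive core node, so it hits the seed with probability at most $2/m$.

By Lemma 2.1, $(R_j)$ is a martingale in j. It starts at the seed's layer if the seed is in this block, and at layer 0 otherwise. Its initial mean is at most $2/m$. Doob's inequality bounds the probability of a surge in this block by $4\tau/m$.

Summing over blocks and steps, and using (5), a surge occurs with probability at most
$$4B\tau^2\,\mathbb E[1/m]+\nu\le\frac{12(1+\ln\ell)}{s}+\nu=o(1).$$

**Part (b), simulation.** Given a policy π on $\tilde F$, define a policy π′ on F. It samples all the randomness other than par and simulates π, seeding a leaf whenever π does. For an open non-leaf v, the feedback in F reveals $\mathrm{par}(v)$. For a closed v, the simulation assumes that the root's parent is inactive.

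The simulation is exact until the root of a closed block has an active parent. Under coalescence, that would activate the block's entire last layer. So if coalescence holds and there is no surge, the simulation is exact throughout.

In that case, more than half of O can be active only if the output is open, which means that π′ has activated it. Since π′ uses at most τ seeds, this has probability $o(1)$. ∎

### 6.7 Proof of Theorem 3.3

Take the normalized network F of Lemma 3.7, whose in-degrees are at most 2. Apply Lemma 3.8 with $\tau=\tau_0$, and let $n_1$ be the size of $\tilde F$. Attach $\lceil5n_1/|O|\rceil$ private followers to each node of O by edges of weight 1. Let η be the total number of followers, and give every node cost 1.

If Ψ is true, $a^d$ seeds activate O with probability $1-\nu$. Seeding the rest of O after a failure gives $\mathrm{OPT}\le a^d+1$.

If Ψ is false, then with probability $1-o(1)$ the first $\tau_0$ seeds activate at most half of O. In that case at most $n_1+\eta/2+\tau_0<\eta$ nodes are active, so a feasible policy needs more than $\tau_0$ seeds.

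The instance has at most $w^{18d+O(1)}$ nodes. By (1), the gap is at least $w^{(1-13/b)d-O(1)}$. For large constants b and d, this exceeds $10n^{1/20}$. ∎
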